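\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Sharp limits to marginal conditions\\ for a kernel independence test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hilbert-Schmidt Independence Criterion (HSIC) detects every dependence between two random variables if each has a bounded characteristic kernel, or a kernel generated by a metric of strong negative type. This note shows that the common generalization of these results, to semimetrics of strong negative type, is false: HSIC can vanish between a Gaussian variable and itself. For each joint law and each growth rate of the kernels, we determine exactly when such a failure is possible. For semimetrics $d^{\beta}$, with $d$ a metric and $1<\beta\le2$, moments of order $2\beta-1$ rule out the failure, and moments of all lower orders do not. The same threshold governs consistency of the permutation test based on the unbiased statistic.
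\end{abstract}

\section{Introduction}

Let $X$ and $Y$ take values in $\X$ and $\Y$, on which we have kernels $k$ and $l$. The Hilbert-Schmidt Independence Criterion \cite{GBSS} is the squared norm of the covariance operator between the features of $X$ and those of $Y$. Gretton \cite{Gretton} showed that, for translation invariant $c_0$-kernels, HSIC characterizes independence once $k$ and $l$ are separately characteristic. His proof adapts that of Lyons \cite[Lemma 3.8, Theorem 3.11]{Lyons}, who treated distance covariance for metrics of strong negative type under finite first moments (see \cite{Jakobsen,Errata} for a repair of the lemma). The marginal condition suffices for all bounded kernels, though not for three or more variables \cite{SS}.

For an unbounded kernel, being characteristic depends on a class of measures \cite{CKS}. Strong negative type of the associated semimetric means injectivity of the embedding on the laws with $\E k(X,X)<\infty$ \cite[Proposition 29]{SSGF}, and this is also the usual moment condition under which HSIC is defined. The most general positive result we know is due to Diz-Castro, Febrero-Bande and Gonz\'alez-Manteiga \cite[Proposition 2]{DFG}. They assume injectivity on the larger class of all laws whose embedding exists. They then infer \cite[Remark 1]{DFG} that the theorem of Lyons extends to semimetrics.

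We show that this extension is false under the standard definition of strong negative type; their proposition itself is unaffected. The argument of Lyons and Gretton uses one mixed moment, and our main result is that this moment is needed for \emph{every} joint law (Theorem \ref{thm:exact}). In particular, a dependent law is detected by all pairs of semimetrics of strong negative type with finite first moments iff one of its two conditional $\chi^2$-divergences is bounded (Corollary \ref{cor:laws}). No correlated Gaussian pair has this property. We also show that the metrics in Lyons's theorem cannot be replaced by $\beta$-th powers of metrics for any $\beta>1$. We find the exact moment order that restores the theorem, and prove that the unbiased permutation test can be inconsistent below it (Theorem \ref{thm:metric}).

\section{Results}

Domains are Polish, and kernels are real and Borel with separable RKHS. Let $\phi$ and $\psi$ be feature maps of $k$ and $l$. When $\|\phi(X)\|$, $\|\psi(Y)\|$ and their product are integrable, put
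\[
C_{YX}=\E[\psi(Y)\otimes\phi(X)]-\E\psi(Y)\otimes\E\phi(X),\qquad \mathrm{HSIC}=\|C_{YX}\|^2_{\mathrm{HS}}.
\]
Let $U\ge1$ be a Borel function with $\|\phi\|/U$ bounded. We call $k$ \emph{$U$-characteristic} if every signed measure $\mu$ with $\mu(\X)=0$, $\int U\,d|\mu|<\infty$ and $\int\phi\,d\mu=0$ is zero. Equivalently, the embedding is injective on the probability measures that integrate $U$. If $U(x)=(1+k(x,x))^a$ with $a\ge1/2$, we call $k$ \emph{characteristic of order $a$}.

Order $1$ is the same as strong negative type of the semimetric $\|\phi(x)-\phi(x')\|^2$. The distance covariance for two such semimetrics is $4\,\mathrm{HSIC}$ \cite[Proposition 29, Theorem 24]{SSGF}.

We first record the argument of \cite{Lyons,Errata,Gretton}, with the integrability it requires made explicit.

\begin{prop}[A sufficient mixed moment]\label{prop:slice}
Let $k$ be $U$-characteristic and $l$ be $V$-characteristic, with $U(X)$, $V(Y)$ and $\|\phi(X)\|\|\psi(Y)\|$ integrable. Suppose that $\E[|k(X,x')|\,V(Y)]<\infty$ for every $x'\in\X$. If $C_{YX}=0$, then $X$ and $Y$ are independent.
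\end{prop}

\begin{proof}
Fix $x'$. The signed measure $B\mapsto\mathrm{Cov}(k(X,x'),\mathbb{I}_B(Y))$ has mass zero, and its variation integrates $V$. Its embedding is $C_{YX}\phi(x')=0$, so it vanishes. Now fix $B$. The signed measure $A\mapsto\mathrm{Cov}(\mathbb{I}_A(X),\mathbb{I}_B(Y))$ has mass zero and variation at most $P_X$. By the first step its embedding is orthogonal to every $\phi(x')$, so this measure vanishes too.
\end{proof}

The converse rests on the next lemma. Its alternating construction is in the spirit of the classical construction of biorthogonal systems by Markushevich.

\begin{lem}[Uncorrelated separating sequences]\label{lem:core}
Let $1\le u\le U$ on $\X$ and $1\le v\le V$ on $\Y$ be finite Borel functions. Suppose that $U(X)$, $V(Y)$ and $u(X)v(Y)$ are integrable, and that
\[
\E[U(X)v(Y)]=\E[u(X)V(Y)]=\infty.
\]
Then there are Borel functions $f_0,f_1,\dots$ on $\X$ and $g_0,g_1,\dots$ on $\Y$ such that:
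\begin{enumerate}
\item each of the functions $f_i/u$, $g_j/v$, $f_0-u$ and $g_0-v$ is bounded;
\item $\mathrm{Cov}(f_i(X),g_j(Y))=0$ for all $i,j$;
\item if $\int U\,d|\mu|<\infty$ and $\int f_i\,d\mu=0$ for all $i$, then $\mu=0$; likewise for $V$ and the $g_j$.
\end{enumerate}
If $u,U,v,V$ are continuous, the $f_i$ and $g_j$ can be taken continuous.
\end{lem}

\begin{proof}
Let $\A$ be the space of Borel functions $f$ with $f/u$ bounded, normed by $\|f\|=\sup|f|/U$. Define $\B$ in the same way from $v$ and $V$. In the continuous case, admit only continuous functions to both spaces. The bilinear form $\Gamma(f,g)=\mathrm{Cov}(f(X),g(Y))$ is defined on $\A\times\B$. Consider the subspaces
\[
\A_0=\{f:\Gamma(f,\cdot)\text{ is continuous on }\B\},\quad
\B_0=\{g:\Gamma(\cdot,g)\text{ is continuous on }\A\}.
\]
Bounded functions belong to $\B_0$, since $\E U(X)<\infty$. If $g\in\B$ is nonnegative and $\E[U(X)g(Y)]=\infty$, then $g\notin\B_0$, since $\|U\wedge n\|\le1$ while $\Gamma(U\wedge n,g)\to\infty$.

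\emph{Step 1: $\A_0$ and $\B_0$ have infinite codimension.} By symmetry it is enough to treat $\B_0$. For $r\ge1$ let $s(r)=\E[U(X)(v(Y)\wedge r)]$. The function $s$ is continuous, nondecreasing, at least $1$, and tends to infinity. Also $s(r)/r$ is nonincreasing. For $0\le t<1$ put
\[
v_t=v/s(v)^t\in\B.
\]
Since $r/s(r)^t=(r/s(r))\,s(r)^{1-t}$ is nondecreasing, $v_t\ge(v\wedge r)/s(r)^t$ for every $r$. Hence $\E[U(X)v_t(Y)]\ge s(r)^{1-t}$ for every $r$, and this expectation is infinite.

Take a nontrivial finite linear combination $g$ of the $v_t$, scaled so that the smallest index $t$ occurring in it has coefficient $1$. Then $g\ge v_t/2$ where $v$ exceeds some constant, and $g$ and $v_t$ are bounded elsewhere. So $g+C\ge v_t/2$ for some constant $C$, and $g\notin\B_0$. Thus the $v_t$ are linearly independent modulo $\B_0$.

\emph{Step 2: the first pair.} Put $f_0=u$. If $\Gamma(u,v)=0$, put $g_0=v$. Otherwise $\Gamma(u,v\wedge r)\ne0$ for some $r$, by dominated convergence, and we put $g_0=v-c\,(v\wedge r)$ with $c$ chosen so that $\Gamma(f_0,g_0)=0$. In either case $f_0\notin\A_0$ and $g_0\notin\B_0$.

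\emph{Step 3: induction.} A Polish space has a countable family of bounded continuous functions that separates finite signed measures. Let $(a_n)_{n\ge1}$ list such a family on $\X$, with every member repeated infinitely often. Let $(b_n)_{n\ge1}$ do the same on $\Y$.

Suppose that $f_0,\dots,f_{n-1}$ are linearly independent modulo $\A_0$, that $g_0,\dots,g_{n-1}$ are linearly independent modulo $\B_0$, and that $\Gamma(f_i,g_j)=0$ for $i,j<n$. Let
\[
Z=\{f\in\A:\Gamma(f,g_j)=0\text{ for all }j<n\},\qquad
W=\A_0+\mathrm{span}(f_0,\dots,f_{n-1}).
\]
A linear functional that vanishes on $Z$ equals $\Gamma(\cdot,g)$ for some $g$ in the span of the $g_j$. If it is continuous, then $g\in\B_0$, and so $g=0$. By the Hahn--Banach theorem, $Z$ is dense in $\A$.

As $Z$ has finite codimension and $W$ has infinite codimension, $Z\cap W$ is a proper subspace of $Z$. Therefore $Z\setminus W$ is dense as well. Choose $f_n\in Z\setminus W$ with $\|f_n-a_n\|<1/n$. The symmetric argument, applied to $f_0,\dots,f_n$, gives $g_n$ with $\|g_n-b_n\|<1/n$ and completes the inductive step.

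Statements 1 and 2 hold by construction. For $\mu$ as in statement 3, we have $|\int a_n\,d\mu|\le n^{-1}\int U\,d|\mu|$. Every member of the separating family occurs infinitely often, so $\mu=0$. The same applies on $\Y$.
\end{proof}

We write $F\asymp G$ if $F/G$ is bounded above and below by positive constants.

\begin{thm}[The exact condition]\label{thm:exact}
Let $X$ and $Y$ be dependent, and let $a,b\ge1/2$. Let $\kappa,\lambda\ge1$ be finite Borel functions such that $\kappa(X)^a$, $\lambda(Y)^b$ and $\kappa(X)^{1/2}\lambda(Y)^{1/2}$ are integrable. The following are equivalent:
\begin{enumerate}
\item $C_{YX}\ne0$ for all kernels $k$ and $l$, characteristic of orders $a$ and $b$, with $1+k(x,x)\asymp\kappa(x)$ and $1+l(y,y)\asymp\lambda(y)$.
\item At least one of $\E[\kappa(X)^{1/2}\lambda(Y)^{b}]$ and $\E[\kappa(X)^{a}\lambda(Y)^{1/2}]$ is finite.
\end{enumerate}
If statement 2 fails and $\kappa,\lambda$ are continuous, then statement 1 fails for a pair of continuous kernels.
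\end{thm}

\begin{proof}
Since $|k(x,x')|\le k(x,x)^{1/2}k(x',x')^{1/2}$, statement 2 implies statement 1 by Proposition \ref{prop:slice}, exchanging $X$ and $Y$ if necessary.

If statement 2 fails, apply Lemma \ref{lem:core} with $u=\kappa^{1/2}$, $U=\kappa^a$, $v=\lambda^{1/2}$ and $V=\lambda^b$. Choose $c_i>0$ with $c_i|f_i|\le2^{-i}u$ and $c_i|g_i|\le2^{-i}v$, and define feature maps into $\ell^2$ by
\[
\phi(x)=(c_if_i(x))_{i\ge0},\qquad\psi(y)=(c_jg_j(y))_{j\ge0}.
\]
Then $c_0^2f_0(x)^2\le k(x,x)\le2\kappa(x)$. As $f_0-u$ is bounded, $1+k(x,x)\asymp\kappa(x)$, and similarly for $l$. By statement 3 of the lemma, the kernels are characteristic of orders $a$ and $b$. By statement 2 of the lemma, every matrix entry of $C_{YX}$ is zero. In the continuous case the series defining $k$ and $l$ converge locally uniformly.
\end{proof}

In terms of marginal moments alone, exactly one half of an additional moment is required.

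\begin{cor}[The moment threshold]\label{cor:moments}
Let $a\ge1/2$ and $s\ge\max(a,1)$. Then $C_{YX}=0$ implies independence, for all kernels characteristic of order $a$ and all laws with $\E k(X,X)^s+\E l(Y,Y)^s<\infty$, iff $s\ge a+1/2$.
\end{cor}

\begin{proof}
If $s\ge a+1/2$, take $\kappa(x)=1+k(x,x)$ and $\lambda(y)=1+l(y,y)$ in Theorem \ref{thm:exact}, and use $\kappa^{1/2}\lambda^a\le\kappa^{a+1/2}+\lambda^{a+1/2}$. Otherwise take $X=Y$ real with $\E|X|^{2s}<\infty=\E|X|^{2a+1}$, and $\kappa(x)=\lambda(x)=1+x^2$.
\end{proof}

We can also identify the laws for which strong negative type and first moments are always enough. Write $\chi^2(Q\|P)=\int(dQ/dP)^2\,dP-1$ if $Q\ll P$, and $\chi^2(Q\|P)=\infty$ otherwise.

\begin{cor}[Laws that are always detected]\label{cor:laws}
For dependent $X$ and $Y$, the following are equivalent:
\begin{enumerate}
\item $C_{YX}\ne0$ for all kernels $k,l$ that are characteristic of order $1$ and satisfy $\E k(X,X)+\E l(Y,Y)<\infty$.
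\item At least one of the random variables $\chi^2(P_{Y|X}\|P_Y)$ and $\chi^2(P_{X|Y}\|P_X)$ is essentially bounded.
\end{enumerate}
\end{cor}

\begin{proof}
The first divergence is essentially bounded iff there is a constant $C$ with
\begin{equation}\label{eq:bound}
\E[U(X)v(Y)]\le C\,\|U\|_{L^1(P_X)}\|v\|_{L^2(P_Y)}\quad\text{for all Borel }U,v\ge0.
\end{equation}
One direction is the Cauchy--Schwarz inequality. For the other, fix a countable algebra generating the Borel sets of $\Y$. By \eqref{eq:bound}, for almost every $x$ we have $|\int v\,dP_{Y|X=x}|\le C\|v\|_{L^2(P_Y)}$ for all rational simple functions $v$ over this algebra. These are dense in $L^2(P_{Y|X=x}+P_Y)$, so the bound extends to all bounded Borel $v$. Hence $P_{Y|X=x}$ has a density of norm at most $C$ in $L^2(P_Y)$.

Statement 2 now implies statement 1 by Theorem \ref{thm:exact} with $a=b=1$. Suppose instead that statement 2 fails. Then there are $U_n,v_n\ge0$ with $\|U_n\|_{L^1},\|v_n\|_{L^2}\le2^{-n}$ and $\E[U_n(X)v_n(Y)]\ge1$. There are likewise $V_n$ on $\Y$ and $u_n$ on $\X$, with the roles of the variables exchanged. Put
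\[
\kappa=1+\sum_nU_n+\Big(\sum_nu_n\Big)^2,\qquad\lambda=1+\sum_nV_n+\Big(\sum_nv_n\Big)^2,
\]
redefined as $1$ on the null sets where they are infinite. Both are integrable, and both expectations in statement 2 of Theorem \ref{thm:exact} are infinite.
\end{proof}

Statement 2 fails for a Gaussian pair with nonzero correlation, since $\E[Y|X]$ and $\E[X|Y]$ are unbounded. It also fails for the uniform law on a circle, whose conditional laws are atomic while its marginals are not. A ring was used in \cite{Gretton} to show that one characteristic kernel is not enough. We see that two kernels characteristic of order $1$ can miss it as well.

\medskip

We next ask how much of the triangle inequality is needed, and what happens to the test. Given an i.i.d.\ sample of size $n\ge4$, write $k_{ij}=k(X_i,X_j)$, $l_{ij}=l(Y_i,Y_j)$ and
\[
\zeta_{ij}=\tfrac12(\psi(Y_i)-\psi(Y_j))\otimes(\phi(X_i)-\phi(X_j)).
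\]
The unbiased estimate of HSIC \cite{Song} is
\begin{equation}\label{eq:H}
H_n=\operatorname{avg}\,\langle\zeta_{ij},\zeta_{qr}\rangle
=\operatorname{avg}\,k_{ij}l_{ij}-2\operatorname{avg}\,k_{ij}l_{ir}+\operatorname{avg}\,k_{ij}l_{qr},
\end{equation}
where each average runs over tuples of distinct indices. It depends on the kernels only through their semimetrics. Let $H_n^\pi$ be its value after a uniformly random permutation $\pi$ of the $Y_i$. The \emph{unbiased permutation test} of level $\alpha$ rejects when $P_\pi(H_n^\pi\ge H_n)\le\alpha$.

\begin{thm}[Powers of metrics and consistency]\label{thm:metric}
Let $1<\beta\le2$, and consider complete separable metric spaces $(\X,d_\X)$ and $(\Y,d_\Y)$ for which $d_\X^\beta$ and $d_\Y^\beta$ have strong negative type. Compute $\mathrm{HSIC}$ and $H_n$ from these two semimetrics, and measure moments in the metrics $d_\X$ and $d_\Y$.
\begin{enumerate}
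\item If $X$ and $Y$ are dependent and have finite moments of order $2\beta-1$, then $\mathrm{HSIC}>0$. The power of the unbiased permutation test tends to $1$ at every level $\alpha\in(0,1)$.
\item There are countable spaces of this kind, and dependent $X,Y$ with finite moments of every order below $2\beta-1$, for which $\mathrm{HSIC}=0$. Moreover, for some $c>0$, the upper limit of the power is at most $1-c$ at every level $\alpha\in(0,1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Both parts use a standard bound on the permutation distribution. Let $K,L$ be the Gram matrices. Let $\tilde K,\tilde L$ be their orthogonal projections, in the Frobenius inner product, onto the symmetric matrices with zero diagonal and zero row sums. This is the $\mathcal U$-centering of \cite{SR}, and $H_n=\langle\tilde K,\tilde L\rangle/(n(n-3))$. That space of matrices is the absolutely irreducible representation $(n-2,2)$ of the symmetric group, of dimension $n(n-3)/2$. By Schur orthogonality and the law of large numbers,
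\begin{equation}\label{eq:perm}
\E_\pi(H_n^\pi)^2=\frac{2\|\tilde K\|^2\|\tilde L\|^2}{(n(n-3))^3}
\le\frac{2(\operatorname{tr}K)^2(\operatorname{tr}L)^2}{(n(n-3))^3}=O(n^{-2})\quad\text{a.s.},
\end{equation}
provided $k(X,X)$ and $l(Y,Y)$ are integrable.

\emph{Part 1.} Fix a base point $o$ in each space, and take
\[
k(x,x')=\tfrac12\big(d_\X(x,o)^\beta+d_\X(x',o)^\beta-d_\X(x,x')^\beta\big),
\]
and similarly $l$. The triangle inequality and the mean value theorem give $|k(x,x')|\le C_{x'}(1+d_\X(x,o))^{\beta-1}$. By H\"older's inequality, Proposition \ref{prop:slice} applies with $U=1+d_\X(\cdot,o)^\beta$ and $V=1+d_\Y(\cdot,o)^\beta$. So $\mathrm{HSIC}>0$. The strong law for U-statistics gives $H_n\to\mathrm{HSIC}$ a.s., and by \eqref{eq:perm} the p-value tends to zero a.s.

\emph{Part 2: the features.} Put $\gamma=2\beta-1$, and let $P(T=t)=(2^\gamma-1)2^{-\gamma t}$ for $t=1,2,\dots$. Put
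\[
u(t)=v(t)=1+2^{(\beta-1)t}/t,\qquad U(t)=V(t)=1+2^{\beta t}.
\]
Then $U(T)$ and $u(T)^2$ are integrable, while $\E[u(T)U(T)]=\infty$ because $\sum1/t$ diverges. Apply Lemma \ref{lem:core} to the pair $(T,T)$.

Let $\delta=(\beta-1)/(6\beta)$. Choose $c_i>0$ so small that the vectors $w(t)=(c_if_i(t))_i$ and $\tilde w(t)=(c_ig_i(t))_i$ of $\ell^2$ satisfy
\[
\|w(t)\|^2,\ \|\tilde w(t)\|^2\le\frac\delta8\,u(t)^2\le\frac\delta2\,2^{2(\beta-1)t}.
\]
Let $N$ be a power of $2$ with $1/(N-1)\le\delta/2$. Let $s_1,\dots,s_N$ be the unit vertices of a regular simplex centered at zero. Thus $\langle s_i,s_j\rangle=-1/(N-1)$ for $i\ne j$, and the only linear relations among them are multiples of $\sum s_i=0$. With $(e_t)$ orthonormal, define on $\X=\Y=\{1,2,\dots\}\times\{1,\dots,N\}$
\[
\phi(t,i)=(R_t\,e_t\otimes s_i)\oplus w(t),\qquad
\psi(t,j)=(\tilde R_t\,e_t\otimes s_j)\oplus\tilde w(t).
\]
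Here $R_t^2=2^{\beta t}-\|w(t)\|^2$ and $\tilde R_t^2=2^{\beta t}-\|\tilde w(t)\|^2$. Both are at least $2^{\beta t}/2$, since $\beta\le2$. Put $d_\X(x,x')=\|\phi(x)-\phi(x')\|^{2/\beta}$, and define $d_\Y$ in the same way from $\psi$.

\emph{The triangle inequality.} For $x=(t,i)$ write $|x|=2^t$, so that $k(x,x)=|x|^\beta$. For distinct $x,x'$ with $|x|\le|x'|$, our choices give $|k(x,x')|\le\delta|x||x'|^{\beta-1}$. Let $d_0(x,x')=(|x|^\beta+|x'|^\beta)^{1/\beta}$, so that $d_\X^\beta=d_0^\beta-2k$. Since $|(1+z)^{1/\beta}-1|\le|z|$ for $z\ge-1$, at distinct points we have
\begin{equation}\label{eq:pert}
|d_\X(x,x')-d_0(x,x')|\le\frac{2|k(x,x')|}{d_0(x,x')^{\beta-1}}\le2\delta\min(|x|,|x'|).
\end{equation}
Take distinct $x,x',x''$, where by symmetry $|x|\le|x''|$, and let $M=\max(|x|,|x'|)$. Then $d_0(x,x')\ge M$ and $d_0(x',x'')\ge|x''|$, while $d_0(x,x'')\le|x''|+|x|/\beta$. Hence
\[
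d_0(x,x')+d_0(x',x'')-d_0(x,x'')\ge(1-1/\beta)M=6\delta M.
\]
By \eqref{eq:pert}, replacing $d_0$ by $d_\X$ changes each of the three terms by at most $2\delta M$. So $d_\X$ is a metric. Distinct points are at distance at least $1$, so it is complete. The same holds for $d_\Y$.

\emph{Strong negative type.} Suppose that $\int|x|^\beta d|\mu|<\infty$ and $\int\phi\,d\mu=0$. The second component of $\phi$, together with statement 3 of the lemma, gives $\sum_i\mu(t,i)=0$ for each $t$. The first component shows that $\mu(t,i)$ does not depend on $i$. So $\mu=0$. The same argument applies to $\psi$.

\emph{The law.} Let $X=(T,I)$ and $Y=(T,J)$, where $T,I,J$ are independent and the labels $I,J$ are uniform. These variables are dependent. They have finite moments of every order below $\gamma$, because distances to a base point are $O(2^T)$. Given $T$, the vectors $\phi(X)$ and $\psi(Y)$ are independent, with means $0\oplus w(T)$ and $0\oplus\tilde w(T)$. Statement 2 of the lemma therefore gives $C_{YX}=0$.

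\emph{The test.} Put $p=\gamma/\beta\in(1,3/2]$ and $\epsilon_n=n^{2/p-2}$, so that $n\epsilon_n=n^{1/\gamma}\to\infty$. We shall find $c,c'>0$ with
\begin{equation}\label{eq:neg}
\liminf_nP(H_n\le-c'\epsilon_n)\ge c.
\end{equation}
This suffices. On the event in \eqref{eq:neg} the p-value is at least $1-\E_\pi(H_n^\pi)^2/(c'\epsilon_n)^2$, and this quantity tends to $1$ a.s.\ by \eqref{eq:perm}.

Write $\mathcal T=(T_1,\dots,T_n)$, $\bar H_n=\E[H_n|\mathcal T]$ and $Q=H_n-\bar H_n$. We first show that $\bar H_n$ is negligible. It is the statistic \eqref{eq:H} formed from
\[
\bar\zeta_{ij}=\tfrac12(\tilde w(T_i)-\tilde w(T_j))\otimes(w(T_i)-w(T_j)).
\]
These have mean zero. Moreover $Z=\|\bar\zeta_{12}\|$ is at most $u(T_1)^2+u(T_2)^2$, and $u(t)^2\le C2^{\beta t}/t^2$, so $\E Z^p<\infty$. Let $m=\lfloor n/4\rfloor$, $S=\sum_{i\le m}\bar\zeta_{4i-3,4i-2}$ and $S'=\sum_{i\le m}\bar\zeta_{4i-1,4i}$. Truncation at $m^{1/p}$ and dominated convergence give
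\[
\E\|S\|\le\big(m\,\E[Z^2;Z\le m^{1/p}]\big)^{1/2}+2m\,\E[Z;Z>m^{1/p}]=o(m^{1/p}).
\]
Now $\bar H_n$ is the average of $\langle S,S'\rangle/m^2$ over all orderings of the sample, and $S,S'$ are i.i.d. Therefore $\E|\bar H_n|\le(\E\|S\|)^2/m^2=o(\epsilon_n)$.

Next condition on $\mathcal T$, and let $\sigma^2=\E[Q^2|\mathcal T]$. Each label consists of $\log_2N$ fair bits, and each term on the right of \eqref{eq:H} involves four labels. So $Q$ is a centered polynomial of degree at most $D=4\log_2N$ in independent signs. Bonami's lemma \cite[Section 9.1]{OD} states that such a polynomial satisfies $\E[Q^4|\mathcal T]\le\Lambda\sigma^4$, with $\Lambda=9^D$. By H\"older's inequality, the negative part of $Q$ has conditional mean $\frac12\E[|Q|\,|\,\mathcal T]\ge\sigma/(2\sqrt\Lambda)$. The Paley--Zygmund inequality then gives
\begin{equation}\label{eq:PZ}
P\Big(Q\le-\frac{\sigma}{4\sqrt\Lambda}\,\Big|\,\mathcal T\Big)\ge\frac1{16\Lambda}.
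\end{equation}

It remains to bound $\sigma$ from below. Let $t$ be the largest integer with $P(T=t)\ge1/n$, so that $2^{\gamma t}\ge n/2$. The event that $T_i=T_j=t$ for some $i\ne j$ has probability at least $1-2/e-o(1)$. On this event fix such a pair, and put $\xi=\langle s_{I_i},s_{I_j}\rangle$ and $\eta=\langle s_{J_i},s_{J_j}\rangle$.

The variables $\xi,\eta$ are conditionally independent, each has second moment $1/(N-1)$, and each averages to zero over either of its two labels. So the only terms of \eqref{eq:H} correlated with $\xi\eta$ are $k_{ij}l_{ij}$ and $k_{ji}l_{ji}$, and
\[
\frac{\sigma}{N-1}\ge\E[Q\,\xi\eta\,|\,\mathcal T]=\frac{2R_t^2\tilde R_t^2}{n(n-1)(N-1)^2}.
\]
Thus $\sigma\ge2^{2\beta t}/(2Nn^2)\ge\epsilon_n/(8N)$ on this event. Together with \eqref{eq:PZ} and $\E|\bar H_n|=o(\epsilon_n)$, this proves \eqref{eq:neg}.
\end{proof}

Two limits on the scope of these results should be kept in mind. The kernels are constructed from the law that they fail to detect, and no doubt is cast on bounded kernels or on Euclidean distance covariance. Also, the inconsistency in Theorem \ref{thm:metric} is proved for the unbiased statistic only, and we make no such claim for the biased one.

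We end with an example in closed form. Let $X=Y$ be standard normal, and put
\[
q(x)=\frac{x-\sin x}{x^3}=\frac14\int_{-1}^1(1-|\omega|)^2e^{i\omega x}\,d\omega,\qquad h(x)=e^{x^2/4}\sqrt{q(x)}.
\]
Here $q(x)\asymp(1+x^2)^{-1}$. So $\E h(X)^2<\infty$, and by Fourier inversion $\E[h(X)^2e^{i\omega X}]=0$ for $|\omega|\ge1$. Define
\begin{align*}
k_0(x,x')&=h(x)h(x')\int_0^1\cos(\omega(x-x'))\,d\omega,& M(x)&=\E k_0(x,X),\\
l(y,y')&=h(y)h(y')\int_2^3\cos(\omega(y-y'))\,d\omega,& k(x,x')&=k_0(x,x')-\frac{M(x)M(x')}{\E M(X)}.
\end{align*}

\begin{prop}[An explicit example]
The kernels $k$ and $l$ are characteristic of every order $a>1/2$, and $\E k(X,X)+\E l(Y,Y)<\infty$. Nevertheless $C_{YX}=0$.
\end{prop}

\begin{proof}
Let $\phi_0(x)$ and $\psi(x)$ be the function $\omega\mapsto h(x)e^{i\omega x}$ in $L^2[0,1]$ and in $L^2[2,3]$, regarded as real Hilbert spaces. These are feature maps of $k_0$ and $l$, of norm $h(x)$. A feature map $\phi$ of $k$ is the projection of $\phi_0$ orthogonal to $\E\phi_0(X)\ne0$. This gives the moment bound and $\E\phi(X)=0$. Sums and differences of a frequency in $[2,3]$ and a frequency in $[0,1]$ are at least $1$, so $\E[\psi(X)\otimes\phi_0(X)]=0$. Hence $C_{YX}=0$.

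By the Riemann--Lebesgue lemma, $M(x)=o(h(x))$ at infinity, so $1+k(x,x)\asymp1+h(x)^2$. Suppose that $\mu(\mathbb R)=0$, $\int h^{2a}d|\mu|<\infty$ and $\int\phi\,d\mu=0$. Then $\int\phi_0\,d(\mu-cP_X)=0$ for some $c$. That is, the Fourier transform of the measure $h\cdot(\mu-cP_X)$ vanishes on $[0,1]$. This transform is entire, because $h^{2a-1}$ grows faster than any exponential and $h\cdot P_X$ has Gaussian tails. So $\mu=cP_X$, and $\mu(\mathbb R)=0$ forces $\mu=0$. The argument for $l$ is the same, with $c=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CKS} J.~Cribeiro-Ramallo, F.~Kalinke, and Z.~Szab\'o. Unbounded characteristic and universal kernels. arXiv:2610.09731, 2026.

\bibitem{DFG} D.~Diz-Castro, M.~Febrero-Bande, and W.~Gonz\'alez-Manteiga. Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104, 2026.

\bibitem{Gretton} A.~Gretton. A simpler condition for consistency of a kernel independence test. arXiv:1501.06103, 2015.

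\bibitem{GBSS} A.~Gretton, O.~Bousquet, A.~Smola, and B.~Sch\"olkopf. Measuring statistical dependence with Hilbert-Schmidt norms. In \emph{Algorithmic Learning Theory}, 63--77, 2005.

\bibitem{Jakobsen} M.~E. Jakobsen. Distance covariance in metric spaces: non-parametric independence testing in metric spaces. Master's thesis, University of Copenhagen, arXiv:1706.03490, 2017.

\bibitem{Lyons} R.~Lyons. Distance covariance in metric spaces. \emph{Ann. Probab.}, 41:3284--3305, 2013.

\bibitem{Errata} R.~Lyons. Errata to ``Distance covariance in metric spaces''. \emph{Ann. Probab.}, 46:2400--2405, 2018.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{SSGF} D.~Sejdinovic, B.~Sriperumbudur, A.~Gretton, and K.~Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.}, 41:2263--2291, 2013.

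\bibitem{Song} L.~Song, A.~Smola, A.~Gretton, J.~Bedo, and K.~Borgwardt. Feature selection via dependence maximization. \emph{J. Mach. Learn. Res.}, 13:1393--1434, 2012.

\bibitem{SS} Z.~Szab\'o and B.~Sriperumbudur. Characteristic and universal tensor product kernels. \emph{J. Mach. Learn. Res.}, 18(233):1--29, 2018.

\bibitem{SR} G.~Sz\'ekely and M.~Rizzo. Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.}, 42:2382--2412, 2014.

\end{thebibliography}
\end{document}
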